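# An exact comparison of Cook's PFC algorithm with principal components

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare Principal Fitted Components (PFC) with Principal Components (PC) at a fixed sample size, in Cook's inverse regression model with normal errors. The principal angles between the PFC estimate and the truth have a classical mixture distribution, indexed by a random partition. We prove that the PC angles are given by the same mixture after boxes have been deleted from the partition, by a random mechanism that involves no unknown parameter. Hence, when the number of fitted functions equals the dimension $d$ of the reduction and there are at least $2d$ predictors, PFC is stochastically more accurate than PC in all principal angles simultaneously, whatever the signal strengths. The proof uses an identity in law for orthogonally invariant matrices and a quaternionic determinant formula.

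## 1. Introduction and notation

Cook [8] proposed the PFC algorithm as a way of letting the response guide a reduction of the predictors. His simulations found it more accurate than PC, which uses the predictors alone. Johnson [11, Lemma 5.1] supplied a reason: with normal errors, the sample covariance matrix is the fitted covariance matrix plus independent noise. This shows that any procedure based on the first matrix can be imitated using the second. It does not show that the leading eigenvectors of the second matrix are better than those of the first. In this paper we ask exactly what the added noise does to the estimate.

**Example 1.1.** *We observe $n$ independent vectors*
$$X_y=\mu+\Gamma\beta f_y+\sigma\epsilon\in\mathbb R^p. \tag{1}$$
*Here $\Gamma$ is $p\times d$ with $\Gamma^T\Gamma=I_d$, the matrix $\beta$ is $d\times r$ with $d\le r$, and $\epsilon$ is standard normal and independent of the responses. The $n\times r$ matrix $F$ with rows $f_y^T$ has rank $r$ and centred columns. We condition on $F$ and write*
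$$\Omega=\beta F^TF\beta^T/\sigma^2 .$$

Let $\mathbb X$ be the centred $n\times p$ matrix of predictors. Writing $P_S$ for orthogonal projection onto a subspace or column space $S$, the fitted matrix is $\widehat{\mathbb X}=P_F\mathbb X$.

**Definition 1.2.** *Let $S_{\rm PFC}$ and $S_{\rm PC}$ be the spans of the $r$ leading eigenvectors of $\widehat{\mathbb X}^T\widehat{\mathbb X}$ and $\mathbb X^T\mathbb X$ respectively. For a subspace $S$ of dimension at least $d$, put $R_S=\Gamma^TP_S\Gamma$. The principal angles $\theta(S)=(\theta_1,\dots,\theta_d)$, where $0\le\theta_1\le\dots\le\theta_d\le\pi/2$, are defined by taking $\cos^2\theta_i$ to be the eigenvalues of $R_S$.*

When $d=r$, which is the main case in [11], these spaces are the PFC and PC estimates. The usual measures of their error are nondecreasing functions of $\theta$. This includes every unitarily invariant norm of $P_\Gamma-P_S$, and in particular the distance $\|P_\Gamma-P_S\|=\sin\theta_d$ of Li, Zha and Chiaromonte [12].

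Our answer is simplest to state when $d=r=1$. Theorem 2.4 of [11] then says that
$$\cot^2\theta(S_{\rm PFC})\sim\chi^2_{1+2\kappa}/\chi^2_{p-1},\qquad \kappa\sim{\rm Poisson}(\Omega/2).$$
We show that the PC angle obeys the same formula exactly, once some of the $\kappa$ Poisson points have been deleted. For general $d$ the count $\kappa$ becomes a partition, and Theorem 4.2 shows that passing from PFC to PC deletes boxes from its diagram. Theorem 4.3 deduces that PFC has strictly smaller risk than PC for every bounded nonconstant monotone loss. Section 2 describes the PFC angles, Section 3 gives the two main tools, and Section 5 bounds the number of deleted boxes. Proofs are collected in Appendix A.

The accuracy of PC has been studied through limit theorems, for example by Anderson [1] and Benaych-Georges and Nadakuditi [3], and through finite sample bounds, by Nadler [15] and Cai and Zhang [5]. Such results do not order the two error distributions at a given $n$. Shimizu and Wang [17] recently obtained the exact density of the leading eigenvectors of a central Wishart matrix with arbitrary covariance, as a series involving determinants of differential operators. We treat low rank signals only, but obtain a probability mixture whose components can be ordered.

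The closest ordering result is that of Matsuda [13]. It proves in strict form the conjecture of Perlman and Olkin [16] that noncentral Wishart eigenvalues increase stochastically with the noncentrality, and traces the weak form to work of Śniady and of Banks et al. This implies that PFC with $d=r$ improves as $\Omega$ grows, since its angles are determined by the roots of a multivariate analysis of variance. It does not address the eigenvectors used by PC.

We assume throughout that $p\ge r+d$. Two questions are left open: whether this condition can be removed, and whether the $d$-dimensional PFC and PC estimates are ordered when $d<r$. In the latter case we compare the $r$-dimensional spaces of Definition 1.2, and we compare each $d$-dimensional estimate with PFC based on a minimal set of functions (Corollary 4.4).

## 2. The PFC angles as a mixture

Both algorithms are instances of the following problem.

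**Definition 2.1.** *Let $d\le k\le m$ and $k\le p-d$. Let $D$ be a $p\times m$ matrix of independent normal entries with variance 1, whose mean satisfies $(\mathbb ED)(\mathbb ED)^T=\Gamma\Omega\Gamma^T$. Put $W=DD^T$ and $Z=\Gamma^TW\Gamma$. Let $S_{k,m}$ be the span of the $k$ leading eigenvectors of $W$.*

Multiply $\mathbb X^T/\sigma$ by an orthonormal basis of $\mathbf 1_n^\perp$ which begins with the columns of $F(F^TF)^{-1/2}$. The result is such a matrix $D$ with $m=n-1$, and its first $r$ columns generate $\widehat{\mathbb X}^T\widehat{\mathbb X}/\sigma^2$. Hence
$$S_{\rm PFC}\sim S_{r,r},\qquad S_{\rm PC}\sim S_{r,n-1}. \tag{2}$$

Partitions $\kappa=(\kappa_1\ge\dots\ge\kappa_d\ge0)$ always have at most $d$ parts. We put $|\kappa|=\sum_i\kappa_i$ and $\kappa_{d+1}=0$, and write $\nu\subseteq\kappa$ if $\nu_i\le\kappa_i$ for all $i$. For a symmetric $d\times d$ matrix $X$ with leading $i\times i$ block $X_{[i]}$, define
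$$\Delta_\kappa(X)=\prod_{i=1}^d(\det X_{[i]})^{\kappa_i-\kappa_{i+1}},\qquad 
\phi_\kappa(X)=\frac{C_\kappa(X)}{C_\kappa(I_d)},\qquad 
c_\kappa(m)=\prod_{i=1}^d\prod_{j=0}^{\kappa_i-1}(m-i+1+2j),$$
where $C_\kappa$ is the zonal polynomial. We write $\preceq$ for the semidefinite order. A *frame* is a matrix with orthonormal columns, and $O$ always denotes a Haar distributed $d\times d$ orthogonal matrix.

We use the following standard facts; see Muirhead [14, Chapter 7] and Faraut and Korányi [10, Chapter XI].

* **(Z1)** $\phi_\kappa(X)=\mathbb E\Delta_\kappa(O^TXO)$, and $C_\kappa(I_d)>0$.
* **(Z2)** $\sum_{|\kappa|=t}C_\kappa(X)=(\operatorname{tr}X)^t$, and $\mathbb EC_\kappa(AOXO^T)=C_\kappa(A)\phi_\kappa(X)$ for $A\succeq0$.
* **(Z3)** If $A$ has the standard Wishart law $\mathcal W_d(m)$ with $m\ge d$, then $\mathbb E\phi_\kappa(A)=c_\kappa(m)$.
* **(Z4)** For a $d\times m$ matrix $A$ and a uniform $m\times d$ frame $H$,
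$$\mathbb Ee^{\operatorname{tr}(AH)}=\sum_\kappa\frac{C_\kappa(AA^T/2)}{c_\kappa(m)\,|\kappa|!}.$$

**Definition 2.2.** *Define a probability distribution on partitions by*
$$\pi(\kappa)=e^{-\operatorname{tr}\Omega/2}\,C_\kappa(\Omega/2)/|\kappa|!\,.$$
*Let $\rho_\kappa$ be the law of $\theta(S)$ when $S$ has density $\phi_\kappa(R_S)\,c_\kappa(p)/c_\kappa(k)$ with respect to the uniform law on $k$-dimensional subspaces of $\mathbb R^p$.*

Under $\pi$, the size $|\kappa|$ is Poisson with mean $\operatorname{tr}\Omega/2$. In this notation, Constantine's distribution [7] for the roots in multivariate analysis of variance reads
$$\theta(S_{k,k})\sim\sum_\kappa\pi(\kappa)\rho_\kappa. \tag{3}$$
We recover (3) as the case $m=k$ of Theorem 4.2. The next lemma shows that adding boxes to a partition reduces all the angles.

**Lemma 2.3.**

1. *Under $\rho_\kappa$, the values $\cot^2\theta_i$ are distributed as the eigenvalues of $B^{-1}LL^T$. Here $B\sim\mathcal W_d(p-k)$, and $L$ is lower triangular with $L_{ii}^2\sim\chi^2_{k-i+1+2\kappa_i}$ and standard normal entries below the diagonal. The matrix $B$ and the entries of $L$ are independent.*
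2. *If $\nu\subseteq\kappa$, there is a coupling of $\theta\sim\rho_\kappa$ and $\theta'\sim\rho_\nu$ with $\theta_i\le\theta_i'$ for all $i$.*
3. *Let $h$ be bounded, measurable, nondecreasing in each coordinate, and not constant on $\mathcal C=\{0<\theta_1<\dots<\theta_d<\pi/2\}$. Then $\int h\,d\rho_{(1)}<\int h\,d\rho_\emptyset$.*

## 3. Invariant matrices and quaternionic determinants

Call a random symmetric matrix *invariant* if its law is unchanged by orthogonal conjugation. For scalars we have $RT+(1-R)N=N+(T-N)R$. This fails for matrices, but for invariant matrices it remains true in law.

**Lemma 3.1.** *Let $T,N,R$ be independent invariant $d\times d$ matrices with $0\preceq N\preceq T$ and $0\preceq R\preceq I$ almost surely. Then*
$$R^{1/2}TR^{1/2}+(I-R)^{1/2}N(I-R)^{1/2}\ \overset{\mathcal D}{=}\ N+(T-N)^{1/2}R\,(T-N)^{1/2}. \tag{4}$$

We will apply $\phi_\kappa$ to the right side of (4) and expand the result in zonal polynomials of $R$. The difficulty is to show that the coefficients are nonnegative.

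For polynomials in a symmetric matrix $X$, the Fischer pairing is
$$\langle f,g\rangle=(f(\partial)g)(0),\qquad \partial_{xy}=\tfrac12(1+\delta_{xy})\,\partial/\partial X_{xy}.$$
Homogeneous polynomials of different degrees pair to zero. If $g_t$ is the degree $t$ part of $g$, Taylor's formula gives
$$\langle(\operatorname{tr}AX)^t/t!,\ g\rangle=g_t(A) \tag{5}$$
for symmetric $A$. Since powers of linear forms span all polynomials, it follows that for any $d\times d$ matrix $G$,
$$\langle f(G^TXG),g(X)\rangle=\langle f(X),g(GXG^T)\rangle. \tag{6}$$

**Proposition 3.2.** *Let $(U_i)$ and $(V_j)$ be finite families of real matrices with $d$ rows, each family having $t$ columns in total. Let*
$$q_{ij}=\begin{pmatrix}z_{ij}&-\bar w_{ij}\\ w_{ij}&\bar z_{ij}\end{pmatrix},$$
*where the $z_{ij}$ and $w_{ij}$ are independent circular complex normals with $\mathbb E|z_{ij}|^2=\mathbb E|w_{ij}|^2=1/2$. Let $\mathcal Q$ be the $2t\times2t$ matrix with blocks $(U_i^TV_j)\otimes q_{ij}$. Then*
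$$\Big\langle\prod_i\det(U_i^TXU_i),\ \prod_j\det(V_j^TXV_j)\Big\rangle=\mathbb E\det\mathcal Q\ \ge\ 0. \tag{7}$$

The inequality holds because $\mathcal Q$ represents a quaternionic matrix. Gaussian quaternionic determinants were used by Barvinok [2] to estimate permanents and mixed discriminants, and (7) is in the spirit of the duality between real and quaternionic ensembles [4]. The proof uses anticommuting variables, as do the proofs of Cayley identities by Caracciolo, Sokal and Sportiello [6].

**Lemma 3.3.** *For $N,Y\succeq0$ define*
$$b_{\kappa\nu}(N,Y)=\frac1{|\nu|!}\big\langle C_\nu(Y^{1/2}XY^{1/2}),\ \phi_\kappa(N+X)\big\rangle .$$
*Then for every symmetric $R$,*
$$\mathbb E\,\phi_\kappa\big(N+Y^{1/2}ORO^TY^{1/2}\big)=\sum_\nu b_{\kappa\nu}(N,Y)\,\phi_\nu(R). \tag{8}$$
*The coefficient $b_{\kappa\nu}$ is nonnegative, vanishes unless $\nu\subseteq\kappa$, and is homogeneous of degree $|\kappa|-|\nu|$ in $N$.*

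When $N=Y=I$, these are the classical generalized binomial coefficients [14, Section 7.5]. Expansions of $C_\kappa(N+Y)$ for general arguments go back to Davis [9]. What we require is nonnegativity for matrices which need not commute.

## 4. Exact performance of the PC algorithm

**Definition 4.1.** *Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of a central, possibly singular, $\mathcal W_p(m)$ matrix. Independently, let $H_1$ and $H_2$ be independent uniform frames of sizes $k\times d$ and $(p-k)\times d$. Put*
$$T=H_1^T\operatorname{diag}(\lambda_1,\dots,\lambda_k)H_1,\qquad N=H_2^T\operatorname{diag}(\lambda_{k+1},\dots,\lambda_p)H_2,$$
*so that $T\succeq\lambda_kI\succeq\lambda_{k+1}I\succeq N$. The thinning kernel is*
$$K(\kappa,\nu)=\frac{c_\nu(k)}{c_\nu(p)\,c_\kappa(m)}\ \mathbb E\,b_{\kappa\nu}(N,T-N). \tag{9}$$

The kernel depends only on the integers $d,k,m,p$. It does not involve $\Gamma$, $\beta$, $\sigma$ or $F$.

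**Theorem 4.2.** *For each $\kappa$, $K(\kappa,\cdot)$ is a probability distribution on $\{\nu:\nu\subseteq\kappa\}$. For every $\Omega\succeq0$,*
$$\theta(S_{k,m})\sim\sum_\kappa\pi(\kappa)\sum_{\nu\subseteq\kappa}K(\kappa,\nu)\,\rho_\nu. \tag{10}$$
*If $m=k$ then $K(\kappa,\kappa)=1$ for all $\kappa$. If $m>k$ then $K((1),\emptyset)>0$.*

Comparing (10) with (3), the whole effect of the residual noise on the law of the angles is to delete boxes from $\kappa$. Lemma 2.3 turns this into an ordering of the two algorithms.

**Theorem 4.3.** *Under model (1) with $p\ge r+d$, there is a coupling of the laws of $\theta(S_{\rm PFC})$ and $\theta(S_{\rm PC})$ in which*
$$\theta_i(S_{\rm PFC})\le\theta_i(S_{\rm PC})\qquad\text{for all }i=1,\dots,d .$$
*If $\beta\ne0$ and $n\ge r+2$, then for every $h$ as in Part 3 of Lemma 2.3,*
$$\mathbb Eh(\theta(S_{\rm PFC}))<\mathbb Eh(\theta(S_{\rm PC})).$$

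Both conditions for strictness are necessary. If $\beta=0$ the two spaces are uniform, and if $n=r+1$ they coincide. The theorem orders distributions, and does not say that PFC is closer on every data set.

For example, when $d=r$ and these conditions hold, for every $0<s<1$ we have
$$\mathbb P\big(\|P_\Gamma-P_{S_{\rm PFC}}\|>s\big)<\mathbb P\big(\|P_\Gamma-P_{S_{\rm PC}}\|>s\big).$$
Averaging over $F$ gives the same conclusions for random responses. This includes normal $f_y$, where the predictors follow a spiked covariance model with arbitrary spikes.

The same argument measures the price of fitting too many functions of the response.

**Corollary 4.4.** *Suppose that $d<r$ and $\beta$ has rank $d$. Then PFC based on the $d$ functions $\beta f_y$ strictly dominates, in the sense of Theorem 4.3, both the $d$-dimensional PFC estimate based on $f_y$ and the $d$-dimensional PC estimate.*

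## 5. The cost of ignoring the response

We now bound how much is deleted. Let $(\kappa,\nu)$ have law $\pi(\kappa)K(\kappa,\nu)$, and let $\ell$ be the largest eigenvalue of $(I-P_\Gamma)W(I-P_\Gamma)$. In one dimension the deletion is a mixture of ordinary binomial thinnings.

**Proposition 5.1.** *Let $d=k=1$. Then $(\kappa,\nu)$ and $W$ can be coupled so that:*

1. *given $\kappa$, we have $Z\sim\chi^2_{m+2\kappa}$, and $\ell$ is independent of $(\kappa,Z)$;*
2. *given $(\kappa,W)$, we have $\nu\sim{\rm Binomial}(\kappa,\eta)$, where $\eta=\eta(W)\in[0,1]$ satisfies*
$$1-\ell/Z\ \le\ \eta\ \le\ 1-\lambda_p(W)/Z .$$

Since $\cot^2\theta(S_{1,m})\sim\chi^2_{1+2\nu}/\chi^2_{p-1}$, this gives upper and lower stochastic bounds on the PC angle for all parameter values.

**Example 5.2.** *In the simulations of [8] and [11, Example 2.5], we have $d=r=1$ and $\Omega\sim a\chi^2_{n-1}$, where $a=\sigma_Y^2/\sigma^2$. Let $n\to\infty$ with $p$ fixed. In probability, $2\kappa/n\to a$ and $Z/n\to1+a$, while $\ell/n$ and $\lambda_p(W)/n$ tend to 1. Hence*
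$$\eta\longrightarrow\frac{\sigma_Y^2}{\sigma_Y^2+\sigma^2}.$$
*It follows that $n\theta^2$ converges in law to $a^{-1}\chi^2_{p-1}$ for PFC, and to $(1+a)a^{-2}\chi^2_{p-1}$ for PC, in agreement with Anderson [1]. When $\sigma_Y=\sigma$, a case outside the range of the bound in [11, Equation (11)], PC loses asymptotically half of the Poisson points.*

For general $d$, the expected number of deleted boxes determines the loss in mean squared cotangent exactly.

**Proposition 5.3.** *Let $J=|\kappa|-|\nu|$, and let $\omega_1,\dots,\omega_d$ be the eigenvalues of $\Omega$. If $p\ge k+d+2$, then*
$$\mathbb E\sum_{i=1}^d\cot^2\theta_i(S_{k,m})=\frac{kd+\operatorname{tr}\Omega-2\,\mathbb EJ}{p-k-d-1}. \tag{11}$$
*If $m\ge d+2$, then*
$$2\,\mathbb EJ\le\Big(\big(\sqrt m+\sqrt{p-d}\,\big)^2+1\Big)\sum_{i=1}^d\frac{\omega_i+d+1}{\omega_i+m}. \tag{12}$$

In Example 5.2 both sides of (12) are asymptotic to $na/(1+a)$, so the leading constant cannot be improved.

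## Appendix A: Proofs

*Proof of Lemma 2.3.* Under the uniform law we may fix $S$ to be the span of the first $k$ coordinate vectors, and instead take $\Gamma=G(G^TG)^{-1/2}$ for a $p\times d$ standard normal matrix $G$. Write $G^TG=A+B$, where $A\sim\mathcal W_d(k)$ and $B\sim\mathcal W_d(p-k)$ come from the first $k$ and the remaining rows. Then
$$R_S=(A+B)^{-1/2}A(A+B)^{-1/2}$$
is independent of the invariant matrix $A+B\sim\mathcal W_d(p)$, and the $\cot^2\theta_i$ are the eigenvalues of $B^{-1}A$. By (Z2) and (Z3),
$$\mathbb E(\phi_\kappa(A)\mid R_S)=c_\kappa(p)\phi_\kappa(R_S).$$
So $\rho_\kappa$ is the probability law obtained by weighting $(A,B)$ by $\phi_\kappa(A)/c_\kappa(k)$.

Simultaneous orthogonal conjugation of $A$ and $B$ preserves both their law and the angles. By (Z1) we may therefore use the weight $\Delta_\kappa(A)/c_\kappa(k)$ instead. In the Bartlett decomposition $A=LL^T$ we have $L_{ii}^2\sim\chi^2_{k-i+1}$ and $\Delta_\kappa(A)=\prod_iL_{ii}^{2\kappa_i}$. This proves Part 1.

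For Part 2, let $L^{(i)}$ be the block of $L$ with rows and columns $i,\dots,d$. Its first column is $(L_{ii},g_i^T)^T$, where $g_i$ is standard normal and independent of $L^{(i+1)}$. Rotating $g_i$ by the left singular vectors of $L^{(i+1)}$ preserves these properties. Hence the spectrum of $LL^T$ has the law of the vector $x^{(1)}$ defined by the following recursion. Put $x^{(d)}=L_{dd}^2$, and let $x^{(i)}$ be the ordered spectrum of $M_iM_i^T$, where
$$M_i=\begin{pmatrix}L_{ii}&0\\ g_i&\operatorname{diag}(x^{(i+1)})^{1/2}\end{pmatrix}.$$
In the semidefinite order, $M_iM_i^T$ increases with $x^{(i+1)}$, and $M_i^TM_i$ increases with $L_{ii}^2$. By Weyl's inequality, $x^{(1)}$ is coordinatewise nondecreasing in every $L_{ii}^2$.

Since $B$ is invariant, the $\cot^2\theta_i$ can be realised as the eigenvalues of
$$B^{-1/2}\operatorname{diag}(x^{(1)})B^{-1/2}, \tag{13}$$
which are nondecreasing in $x^{(1)}$. Use the same $g_i$ and $B$ for both partitions, and pass from $\nu$ to $\kappa$ by adding an independent $\chi^2_{2(\kappa_i-\nu_i)}$ variable to $L_{ii}^2$. This gives the coupling.

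For Part 3, use this coupling with $\nu=\emptyset$ and $\kappa=(1)$. Almost surely $x^{(2)}$ has distinct positive entries and $g_1$ has no zero entry. Then, for any value of $L_{11}$, no eigenvector of $M_1^TM_1$ has first coordinate zero. So every eigenvalue is simple and strictly increasing in $L_{11}^2$. (This is immediate if $d=1$.) The two values of $x^{(1)}$ therefore satisfy $x^\nu<x^\kappa$ in every coordinate.

Fix $\theta^*\in\mathcal C$. If $B$ is diagonal with $B_{ii}=(x_i^\nu+x_i^\kappa)/(2\cot^2\theta_i^*)$, then $\operatorname{diag}(\cot^2\theta^*)$ lies strictly between the two matrices (13). This persists on an open set of $B$. Thus, with positive probability, $\theta<\theta^*<\theta'$ in every coordinate.

If the two integrals were equal, then $h(\theta)=h(\theta')$ almost surely, and monotonicity would make $h$ constant near $\theta^*$. Since $\theta^*$ is arbitrary and $\mathcal C$ is connected, $h$ would be constant on $\mathcal C$. □

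*Proof of Lemma 3.1.* For a square matrix $M$, the matrices $MM^T$ and $M^TM$ are orthogonally conjugate. So for any invariant $A$ and fixed $M$,
$$\operatorname{tr}(AMM^T)\overset{\mathcal D}{=}\operatorname{tr}(AM^TM). \tag{14}$$
Fix $H\succeq0$, put $Y=T-N$, and write $Z_1,Z_2$ for the two sides of (4). Condition on $R$ and apply (14) separately to the independent matrices $T$ and $N$. This gives
$$\begin{aligned}\operatorname{tr}(HZ_1)&\overset{\mathcal D}{=}\operatorname{tr}(TH^{1/2}RH^{1/2})+\operatorname{tr}(NH^{1/2}(I-R)H^{1/2})\\&=\operatorname{tr}(NH)+\operatorname{tr}(RH^{1/2}YH^{1/2}).\end{aligned}$$
Now condition on $(T,N)$ and apply (14) to $R$, with $M=H^{1/2}Y^{1/2}$. The last expression has the law of
$$\operatorname{tr}(NH)+\operatorname{tr}(RY^{1/2}HY^{1/2})=\operatorname{tr}(HZ_2).$$
Hence the positive semidefinite matrices $Z_1$ and $Z_2$ have the same Laplace transform, and so the same law. □

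*Proof of Proposition 3.2.* List the columns of the $U_i$ as $u_1,\dots,u_t$, and those of the $V_j$ as $v_1,\dots,v_t$. Write $a\in i$ if $u_a$ belongs to $U_i$, and $b\in j$ if $v_b$ belongs to $V_j$.

We work in the exterior algebra with generators $\xi_a^\alpha,\zeta_a^\alpha$, for $a\le t$ and $\alpha\in\{1,2\}$. Its even elements commute. For distinct generators $x_1,y_1,\dots,x_s,y_s$ and an $s\times s$ scalar matrix $M$,
$$\frac1{s!}\Big(\sum_{a,b}x_aM_{ab}y_b\Big)^s=\det M\prod_ax_ay_a. \tag{15}$$

Define the vectors $\psi_i^\alpha=\sum_{a\in i}u_a\xi_a^\alpha$ and $\varphi_j^\alpha=\sum_{b\in j}v_b\zeta_b^\alpha$. Define symmetric $d\times d$ matrices with even entries by
$$A_{xy}=\tfrac12\sum_i(\psi^1_{ix}\psi^2_{iy}+\psi^1_{iy}\psi^2_{ix}),\qquad 
B_{xy}=\tfrac12\sum_j(\varphi^1_{jx}\varphi^2_{jy}+\varphi^1_{jy}\varphi^2_{jx}).$$
Put $\xi_*=\prod_a\xi_a^1\xi_a^2$ and $\zeta_*=\prod_a\zeta_a^1\zeta_a^2$. By (15),
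$$\frac{(\operatorname{tr}AX)^t}{t!}=\xi_*\prod_i\det(U_i^TXU_i),\qquad 
\frac{(\operatorname{tr}BX)^t}{t!}=\zeta_*\prod_j\det(V_j^TXV_j).$$
Equation (5) is a polynomial identity, so it holds over the commutative algebra of even elements. The pairing in (7) is therefore the coefficient of $\xi_*\zeta_*$ in $(\operatorname{tr}AB)^t/t!$. Equivalently, it is $(-1)^t$ times that coefficient in $\exp(-\operatorname{tr}AB)$.

Put $\tau_{ij}^{\alpha\gamma}=\sum_x\psi_{ix}^\alpha\varphi_{jx}^\gamma$. Anticommutation gives
$$\operatorname{tr}AB=\tfrac12\sum_{i,j}\sum_{x,y}\psi^1_{ix}\psi^2_{iy}\big(\varphi^1_{jx}\varphi^2_{jy}+\varphi^1_{jy}\varphi^2_{jx}\big)
=-\tfrac12\sum_{i,j}\big(\tau^{11}_{ij}\tau^{22}_{ij}-\tau^{12}_{ij}\tau^{21}_{ij}\big).$$
For commuting nilpotent elements $\tau,\tau'$ we have $\mathbb E\exp(z_{ij}\tau+\bar z_{ij}\tau')=\exp(\tau\tau'/2)$, and likewise for $w_{ij}$. Hence
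$$\exp(-\operatorname{tr}AB)=\mathbb E\exp\Big(\sum_{i,j,\alpha,\gamma}(q_{ij})_{\alpha\gamma}\tau_{ij}^{\alpha\gamma}\Big)
=\mathbb E\exp\Big(\sum_{a,\alpha,b,\gamma}\xi_a^\alpha\,\mathcal Q_{(a,\alpha),(b,\gamma)}\,\zeta_b^\gamma\Big).$$
By (15), the top degree part of the right side is
$$\mathbb E\det\mathcal Q\ \prod_a\xi_a^1\zeta_a^1\xi_a^2\zeta_a^2=(-1)^t\,\mathbb E\det\mathcal Q\ \xi_*\zeta_* .$$
The two signs cancel, which proves the equality in (7).

Finally, $\mathcal Q$ commutes with the antilinear map acting as $(x,y)\mapsto(-\bar y,\bar x)$ on each pair of coordinates, and this map squares to $-I$. So the nonreal eigenvalues of $\mathcal Q$ occur in conjugate pairs, and its real eigenvalues have even algebraic multiplicity. Thus $\det\mathcal Q\ge0$. □

*Proof of Lemma 3.3.* Take $A=Y^{1/2}ORO^TY^{1/2}$. By (Z2),
$$\mathbb E(\operatorname{tr}AX)^t=\sum_{|\nu|=t}C_\nu(Y^{1/2}XY^{1/2})\,\phi_\nu(R).$$
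This holds for $X\succeq0$, and hence as a polynomial identity. Substituting into (5) with $g(X)=\phi_\kappa(N+X)$ and summing over $t$ gives (8). The pairing which defines $b_{\kappa\nu}$ only sees the part of $\phi_\kappa(N+X)$ of degree $|\nu|$ in $X$, which gives the homogeneity in $N$.

By (Z1), $b_{\kappa\nu}$ is a positive multiple of an average of terms
$$\Psi(G,H)=\big\langle\Delta_\nu(G^TXG),\ \Delta_\kappa(H^T(N+X)H)\big\rangle$$
with real $d\times d$ matrices $G,H$. The first argument is a product of factors $\det(U^TXU)$. The second is a product of factors $\det(V^TNV+V^TXV)$.

In each factor of the second kind, multiply $V$ on the right by an orthogonal matrix so that $V^TNV=\operatorname{diag}(s_a)$, where $s_a\ge0$. Writing $V_I$ for the columns of $V$ indexed by $I$,
$$\det(V^TNV+V^TXV)=\sum_I\Big(\prod_{a\notin I}s_a\Big)\det(V_I^TXV_I).$$
So $\Psi$ is a nonnegative combination of pairings which either vanish by degree or have the form (7). Hence $b_{\kappa\nu}\ge0$.

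Now suppose that $\nu_i>\kappa_i$ for some $i$. Each monomial of $\Delta_\kappa$ contains the index $i$ exactly $2\kappa_i$ times, counting row and column indices, and each monomial of $\Delta_\nu$ contains it $2\nu_i$ times. Therefore $\Delta_\nu(\partial)\Delta_\kappa$ is identically zero.

For a dense set of $(G,H)$ we can write $H^TG=LU$, with $L$ unit lower triangular and $U$ upper triangular. Congruence by a lower triangular matrix multiplies each leading minor by a constant, equal to 1 in the case of $L$. Putting $N'=L^{-1}H^TNHL^{-T}$ and using (6) twice,
$$\begin{aligned}\Psi(G,H)&=\langle\Delta_\nu(X),\Delta_\kappa(N'+UXU^T)\rangle=\langle\Delta_\nu(U^TXU),\Delta_\kappa(N'+X)\rangle\\&=\Big(\prod_jU_{jj}^{2\nu_j}\Big)\big(\Delta_\nu(\partial)\Delta_\kappa\big)(N')=0.\end{aligned}$$
By continuity $\Psi$ vanishes for all $G,H$, so $b_{\kappa\nu}=0$. □

*Proof of Theorem 4.2.* Write $S=S_{k,m}$, and let $\mathbb P_0$ and $\mathbb E_0$ refer to the case $\Omega=0$. We may write $\mathbb ED=\Gamma\Omega^{1/2}H^T$ for an $m\times d$ frame $H$. The density of $D$ with respect to $\mathbb P_0$ is
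$$\exp\big(\operatorname{tr}(\Omega^{1/2}\Gamma^TDH)-\operatorname{tr}\Omega/2\big).$$
Right rotations of $D$ preserve $\mathbb P_0$ and $W$. Averaging over them and using (Z4), the density of $W$ with respect to its law under $\mathbb P_0$ is
$$e^{-\operatorname{tr}\Omega/2}\sum_\kappa\frac{C_\kappa(\Omega Z/2)}{c_\kappa(m)\,|\kappa|!}. \tag{16}$$
Left multiplication of $D$ by $\Gamma O\Gamma^T+I-P_\Gamma$ preserves $\mathbb P_0$ and $\theta(S)$, and sends $Z$ to $OZO^T$. So by (Z2), for any nonnegative function $h$ of $\theta(S)$ and the spectrum of $Z$,
$$\mathbb Eh=\sum_\kappa\frac{\pi(\kappa)}{c_\kappa(m)}\ \mathbb E_0\big(h\,\phi_\kappa(Z)\big). \tag{17}$$

Under $\mathbb P_0$ the matrix $W$ is invariant, and $\lambda_k>\lambda_{k+1}$ almost surely. So $S$ is uniform and independent of the spectrum $\lambda$. Let $E_1,E_2$ be frames spanning $S,S^\perp$. Given $S$ and $\lambda$, we can write
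$$W=E_1O_1\Lambda_1O_1^TE_1^T+E_2O_2\Lambda_2O_2^TE_2^T,$$
where $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_p)$, and $O_1,O_2$ are independent Haar orthogonal matrices.

Put $R=R_S$. Since $k\ge d$ and $p-k\ge d$, there are polar decompositions $E_1^T\Gamma=G_1R^{1/2}$ and $E_2^T\Gamma=G_2(I-R)^{1/2}$ in which $G_1,G_2$ are frames. The frames $H_i=O_i^TG_i$ are independent and uniform, and independent of $(S,\lambda)$. Hence, with $T,N$ as in Definition 4.1,
$$Z=R^{1/2}TR^{1/2}+(I-R)^{1/2}N(I-R)^{1/2}. \tag{18}$$

Conditionally on $\lambda$ and $\theta(S)$, the matrices $T,N,R$ are independent and invariant, with $N\preceq T$. Apply Lemma 3.1 and then (8), and average over $\lambda$. We obtain
$$\mathbb E_0\big(\phi_\kappa(Z)\mid\theta(S)\big)=\sum_{\nu\subseteq\kappa}\mathbb E\,b_{\kappa\nu}(N,T-N)\ \phi_\nu(R).$$
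By Definitions 2.2 and 4.1, for every nonnegative $h$ this gives
$$\frac{\mathbb E_0\big(h(\theta(S))\,\phi_\kappa(Z)\big)}{c_\kappa(m)}=\sum_{\nu\subseteq\kappa}K(\kappa,\nu)\int h\,d\rho_\nu. \tag{19}$$
The weights are nonnegative by Lemma 3.3. Taking $h=1$ and using (Z3) shows that they sum to 1. Substituting (19) into (17) proves (10).

If $m=k$ then $N=0$, so homogeneity forces $|\nu|=|\kappa|$, and hence $\nu=\kappa$. If $m>k$ then $\lambda_{k+1}>0$ almost surely, and $K((1),\emptyset)=\mathbb E\operatorname{tr}N/(dm)>0$. □

*Proof of Theorem 4.3.* Take $k=r$ and $m=n-1$. Draw $\kappa$ from $\pi$, then $\nu$ from $K(\kappa,\cdot)$, and then $(\theta,\theta')$ from the coupling in Part 2 of Lemma 2.3. By (2) and Theorem 4.2, these vectors have the laws of the PFC and PC angles, and $\theta\le\theta'$. Further,
$$\mathbb Eh(\theta')-\mathbb Eh(\theta)\ \ge\ \pi((1))\,K((1),\emptyset)\Big(\int h\,d\rho_\emptyset-\int h\,d\rho_{(1)}\Big).$$
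The first factor is positive if $\beta\ne0$, the second is positive if $n-1>r$, and the third is positive by Part 3 of Lemma 2.3. □

*Proof of Corollary 4.4.* Replacing $(\beta,f_y)$ by $(I_d,\beta f_y)$ leaves both model (1) and $\Omega$ unchanged. The three estimates are therefore distributed as $S_{d,d}$, $S_{d,r}$ and $S_{d,n-1}$, with the same $\Omega$. Repeat the preceding proof with $k=d$, taking $m=r$ and then $m=n-1$. □

*Proof of Proposition 5.1.* When $d=k=1$, we have $T=\lambda_1(W)$, and $N$ is the Rayleigh quotient of $W$ at $(I-P_S)\Gamma$. Equation (18) reads $Z=N+(T-N)R$. Put $\eta=1-N/Z$, which lies in $[0,1]$. By Courant–Fischer, $\lambda_p(W)\le N\le\lambda_2(W)\le\ell$, which gives the bounds on $\eta$.

Here $b_{\kappa\nu}(N,Y)=\binom\kappa\nu N^{\kappa-\nu}Y^\nu$. Under $\mathbb P_0$, $R$ is independent of $(T,N)$ and $\mathbb E_0R^\nu=c_\nu(1)/c_\nu(p)$. So (9) becomes
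$$K(\kappa,\nu)=\mathbb E_0\left(\frac{Z^\kappa}{c_\kappa(m)}\binom\kappa\nu\eta^\nu(1-\eta)^{\kappa-\nu}\right).$$
Give $(\kappa,W)$ the law $\pi(\kappa)Z^\kappa c_\kappa(m)^{-1}\mathbb P_0(dW)$, and then draw $\nu$ from ${\rm Binomial}(\kappa,\eta)$. The pair $(\kappa,\nu)$ has the required law, and so does $W$, by (16).

Under $\mathbb P_0$, the variables $Z\sim\chi^2_m$ and $\ell$ are functions of the independent matrices $\Gamma^TD$ and $(I-P_\Gamma)D$. Weighting by $Z^\kappa$ therefore gives Part 1. □

*Proof of Proposition 5.3.* In Part 1 of Lemma 2.3, applied to $\nu$, we have $\mathbb EB^{-1}=I/(p-k-d-1)$ and $\mathbb E\operatorname{tr}LL^T=kd+2|\nu|$. Since $\mathbb E|\kappa|=\operatorname{tr}\Omega/2$, Equation (11) follows from (10).

For (12), let $\partial_A$ denote the derivative in direction $A$, and let $Z'$ be the right side of (4). Replace $N$ by $sN$ in (8), holding $Y$ fixed, and differentiate at $s=1$. Then put $Y=T-N$ and take expectations. Since $\mathbb E_0\phi_\nu(R)=c_\nu(k)/c_\nu(p)$, homogeneity gives
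$$c_\kappa(m)\,\mathbb E(J\mid\kappa)=\mathbb E_0\,\partial_N\phi_\kappa(Z').$$
By (Z1), $\phi_\kappa$ is nondecreasing in the semidefinite order on positive semidefinite matrices. As $N\preceq\lambda_{k+1}I$, we have $\partial_N\phi_\kappa(Z')\le\lambda_{k+1}\partial_I\phi_\kappa(Z')$.

Given $\lambda$, the matrices $Z'$ and $Z$ have the same law by Lemma 3.1. Also $\lambda_{k+1}\le\lambda_{d+1}\le\ell$, and $\ell$ is independent of $Z$ under $\mathbb P_0$. Therefore
$$c_\kappa(m)\,\mathbb E(J\mid\kappa)\le\mathbb E\ell\cdot\mathbb E_0\,\partial_I\phi_\kappa(Z).$$

Under $\mathbb P_0$, the density of $Z$ is proportional to $(\det Z)^{(m-d-1)/2}e^{-\operatorname{tr}Z/2}$, which vanishes on the boundary of the cone when $m\ge d+2$. Integration by parts gives
$$2\,\mathbb E_0\,\partial_I\phi_\kappa(Z)=\mathbb E_0\Big(\phi_\kappa(Z)\big(d-(m-d-1)\operatorname{tr}Z^{-1}\big)\Big).$$
Average over $\kappa$ using (17). The function $\operatorname{tr}Z^{-1}$ is convex and $\mathbb EZ=mI+\Omega$, so Jensen's inequality yields
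$$2\,\mathbb EJ\le\mathbb E\ell\,\big(d-(m-d-1)\,\mathbb E\operatorname{tr}Z^{-1}\big)\le\mathbb E\ell\sum_{i=1}^d\frac{\omega_i+d+1}{\omega_i+m}.$$
Finally, $\sqrt\ell$ is the operator norm of a $(p-d)\times m$ standard normal matrix. Its mean is at most $\sqrt m+\sqrt{p-d}$ by Gordon's inequality, and its variance is at most 1 by the Gaussian Poincaré inequality. This proves (12). □
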